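# Learning with Locally Private Attributes from Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic optimization when each individual has public features and a sensitive attribute or label, taking $K$ values, that is released under $\varepsilon$-local differential privacy with $\varepsilon\le1$. The best dimension-free guarantee in the literature needs order $K/(\varepsilon^2\alpha^2)$ individuals for excess risk $\alpha$, and is known to be optimal only for sufficiently large samples. We show that the sample complexity for convex Lipschitz losses in dimension $d$ is

$$
\Theta\left(\frac{1}{\varepsilon^2\alpha^2}\min\left\{d,\ K,\ \frac{\log(e+K\alpha^2)}{\alpha^2}\right\}\right).
$$

Our protocol runs in polynomial time and asks each individual for one randomized bit. The lower bound holds under arbitrary interaction, and without interaction the linear dependence on $K$ is unavoidable. We also determine the rate for strongly convex losses and, for large alphabets, smooth non-convex losses.

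## 1 Introduction

Often only one field of a record is sensitive. An insurer may know a customer's age and occupation while having no right to see their diagnosis. Individuals can randomize that field before releasing it, and the learner can undo the randomization on average. This works well for a binary attribute. A diagnosis, however, is one of tens of thousands of codes, and undoing the randomization multiplies the variance by the number of codes.

How the cost of learning must grow with the alphabet size $K$ has been a question since the work of Ghazi et al. [GGK+21], whose excess risk from $n$ individuals is $O(K/(\varepsilon\sqrt n))$. Chua et al. [CGK+26] improved this to $O(\sqrt K/(\varepsilon\sqrt n))$ and proved a matching lower bound for sufficiently large $n$. This leaves open how many individuals are needed to reach a given accuracy when $K$ is large. In particular, the upper bound says nothing when $\varepsilon^2n<K$.

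We settle this question with a protocol that inverts randomized response, as in the work of Mozannar, Ohannessian and Srebro on fair learning [MOS20]. They first learn with a biased stand-in for the attribute. On fresh individuals, they then invert the statistics of randomized response to measure the bias and correct it, at a cost independent of the model's complexity. They also suggest learning a proxy for the attribute together with the predictor. We run two analogous steps inside every gradient iteration and apply the correction to a proxy. Our results are the following.

- We give an algorithm whose sample complexity is logarithmic in $K$ and independent of the dimension and the feature space. It makes no assumption on how the attribute depends on the features. (Sections 5.1 and 5.2)
- We prove a lower bound that matches up to universal constants for all $n$, $K$, $d$ and $\varepsilon\le1$. (Section 5.3)
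- We show that non-interactive protocols need $\Theta(K/(\varepsilon^2\alpha^2))$ individuals in high dimension. At a small constant accuracy, interaction therefore reduces $K$ to $\log K$. (Section 5.3)

## 2 Related Work

Privatizing the whole gradient gives excess risk $O(\sqrt d/(\varepsilon\sqrt n))$ [DJW18]. With a trusted curator, Ghazi et al. [GKK+24] obtain empirical risk bounds polylogarithmic in $K$, using a vector version of private multiplicative weights [HR10]. Our correction step descends from their update. Their algorithm repeatedly queries the whole data set with little noise, which the local model does not permit.

The closest work is [CGK+26], which has the same model. Its rate is the $K$ term in our bound, and we improve on it once $K$ is much larger than $\varepsilon\sqrt n$. For estimating a single mean over a finite domain, local projection mechanisms already have error roughly $(\log K/(\varepsilon^2n))^{1/4}$ [Bas19, BBNS19]. Without public features, calling one at each of $\alpha^{-2}$ gradient steps would cost roughly $\log K/(\varepsilon^2\alpha^6)$ individuals. We show that the whole optimization, with arbitrary features, costs no more than one worst-case mean.

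Several ingredients are borrowed. Restricting randomized response to the likely labels appears in [GGK+21], and proxies that are accurate against a family of tests appear in [DGK+22]. Our potential is the noise-contrastive loss of [GH10]. The information bound in Lemma 4 follows [BCÖ20]. Interaction is known to help in the ordinary local model [DF20], and our non-interactive lower bound uses a pointer construction in the spirit of [JMR20].

## 3 Problem Formulation

There are $n$ i.i.d. pairs $(X_i,A_i)$. The features $X_i$ are public and lie in an arbitrary space. The attribute $A_i\in[K]$, with $K\ge2$, is known only to individual $i$.

We are given a closed convex set $\mathcal W\subseteq\mathbb R^d$ and a loss $\ell(w;x,a)$ with (sub)gradients satisfying $\|\nabla\ell\|\le1$. Write $F(w)=\mathbb E\,\ell(w;X,A)$ and $\nabla F=\mathbb E\nabla\ell$.

**Definition 1 (Loss classes).**

- *Convex:* $\ell$ is convex in $w$ and $\mathcal W$ lies in the unit ball.
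- *Strongly convex:* $\ell$ is $\lambda$-strongly convex in $w$.
- *Smooth:* $\mathcal W=\mathbb R^d$, the gradient of $F$ is 1-Lipschitz, and $F(0)-\inf F\le1$.

The error of an output $\hat w$ is $\mathbb EF(\hat w)-\min_{\mathcal W}F$ in the first two classes and $\mathbb E\|\nabla F(\hat w)\|^2$ in the third.

In a protocol, individuals publish messages that may depend on their own attribute and private coins, on all features, on public randomness, and on earlier messages. An individual may speak many times. The output is a function of the public information. We take transcripts to be discrete; continuous ones only require densities in place of probabilities.

**Definition 2.** A protocol is *$\varepsilon$-locally private* if, for all features and public randomness, changing one attribute changes the probability of any transcript by a factor of at most $e^\varepsilon$. It is *non-interactive* if each individual sends one message without seeing the others.

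Throughout, $0<\varepsilon\le1$, and $\lesssim$ hides universal constants. We set

$$
N=\varepsilon^2n,\qquad \Lambda=\log\Big(e+\frac K{\sqrt N}\Big),\qquad
r=\min\left\{1,\ \sqrt{\frac{\min(d,K)}N},\ \Big(\frac\Lambda N\Big)^{1/4}\right\}.
$$

Our only privacy mechanism is binary randomized response [War65]. Let $\rho=\tanh(\varepsilon/2)\ge\varepsilon/3$. A *question* is a public function $\varphi:[K]\to[-1,1]$. It is answered by $Z\in\{\pm1\}$ with

$$
\mathbb P(Z=1\mid A,\varphi)=\frac{1+\rho\,\varphi(A)}2 .
$$

Since $(1+\rho)/(1-\rho)=e^\varepsilon$, asking each individual at most one question is $\varepsilon$-locally private.

## 4 Auditing a Gradient

Given public vectors $u_1,\dots,u_K$ in the unit ball, we want to estimate $u_A$ from one answer. There are two standard ways to invert the randomization, following [BS15] and [DJW18] respectively.

**Lemma 1.**

(a) *Draw $\sigma$ uniformly from $\{\pm1\}^K$, ask $\varphi(a)=\sigma_a$, and set $U=(Z/\rho)\sum_a\sigma_au_a$. Then $\mathbb E[U\mid A]=u_A$ and $\mathbb E\|U\|^2=\rho^{-2}\sum_a\|u_a\|^2$.*

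(b) *Draw $\xi\sim\mathcal N(0,I_d)$, ask $\varphi(a)=\|u_a\|\operatorname{sign}\langle\xi,u_a\rangle$, and set $U'=\sqrt{\pi/2}\,(Z/\rho)\,\xi$. Then $\mathbb E[U'\mid A]=u_A$ and $\mathbb E\|U'\|^2\le2d/\rho^2$. Moreover, $|\langle v,U'\rangle|\le(2/\rho)|\langle v,\xi\rangle|$ for every $v$.*

Used as stochastic gradients, these estimators pay a factor of $K$ or $d$. However, the first is cheap when few of the vectors are large, and the second is cheap in any fixed direction. We will descend with the first and audit with the second.

## 5 Learning with a Proxy

Fix a real number $m\ge1$. A *proxy* is a function $\omega(x,a)\in(0,1)$ with $\sum_a\omega(x,a)\le m$ for all $x$. One can view it as a fractional list of $m$ likely attributes.

There are $T=\lfloor n/2\rfloor$ rounds, each using two fresh individuals. Round $t$ starts with an iterate $w_t$ and a proxy $\omega_t$. Write $\mathbb E_t$ for expectation given the earlier rounds, and put

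$$
v_t(x,a)=\nabla\ell(w_t;x,a),\qquad \bar v_t(x)=\frac1m\sum_a\omega_t(x,a)\,v_t(x,a).
$$

Note that $\|\bar v_t(x)\|\le1$.

### 5.1 Step 1: A Biased Gradient with Small Variance

We invert randomized response only on the listed part of the gradient, and impute the remainder by $\bar v_t$. For an individual with features $X$, let $U$ be the estimator of Lemma 1(a) with $u_a=\omega_t(X,a)v_t(X,a)$, and set

$$
g_t=\bar v_t(X)+U. \tag{1}
$$

The imputation error is

$$
b_t=\mathbb E_t\big[(1-\omega_t(X,A))\,v_t(X,A)-\bar v_t(X)\big].
$$

**Lemma 2.** *We have $\mathbb E_tg_t=\nabla F(w_t)-b_t$ and $\mathbb E_t\|g_t\|^2\le4m/\rho^2$.*

*Proof.* The mean follows from Lemma 1(a). Since $\sum_a\|u_a\|^2\le\sum_a\omega_t(X,a)\le m$, the second moment is at most $2+2m/\rho^2$. ∎

The variance no longer depends on $K$ or $d$, but the bias may be of constant size. The second step reduces it.

### 5.2 Step 2: Correcting the Proxy

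For a second individual with features $X'$, let $U'$ be the estimator of Lemma 1(b) with $u_a=(1-\omega_t(X',a))v_t(X',a)$. Then

$$
\hat b_t=U'-\bar v_t(X') \tag{2}
$$

satisfies $\mathbb E_t\hat b_t=b_t$. Its norm is of order $\sqrt d/\rho$, so we cannot add it to $g_t$. Instead, we raise the odds of the attributes whose gradients point along it. With $\Delta_t(x,a)=\eta\langle v_t(x,a),\hat b_t\rangle$, define

$$
\tilde\omega=\frac{\omega_te^{\Delta_t}}{1-\omega_t+\omega_te^{\Delta_t}},\qquad
\omega_{t+1}(x,a)=\tilde\omega(x,a)\,\min\left\{1,\frac m{\sum_{a'}\tilde\omega(x,a')}\right\}. \tag{3}
$$

> **Algorithm 1: Gradient descent with a corrected proxy**
>
> Input: list size $m$, step sizes $\gamma_t$, and $w_1\in\mathcal W$.
>
> Set $\omega_1\equiv m/(m+K)$, $L=1+\log(1+K/m)$ and $\eta=\rho\sqrt{L/T}$.
>
> For $t=1,\dots,T$:
> 1. Obtain $g_t$ from individual $2t-1$ by (1), and set $w_{t+1}=\mathrm{Proj}_{\mathcal W}(w_t-\gamma_tg_t)$.
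> 2. Obtain $\hat b_t$ from individual $2t$ by (2), and define $\omega_{t+1}$ by (3).

To evaluate $\omega_t$ at a new $x$, we replay (3) from the stored pairs $(w_j,\hat b_j)_{j<t}$. The algorithm thus makes $O(n^2K)$ gradient evaluations.

**Lemma 3.** *For any step sizes, Algorithm 1 satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\|b_t\|^2\lesssim\sqrt{\frac{L}{\rho^2T}} .
$$

*Proof sketch.* Let $p(a\mid x)$ be the conditional law of the attribute, and consider

$$
\Phi(\omega)=\mathbb E_X\sum_a\left[p(a\mid X)\log\frac1{\omega(X,a)}+\frac1m\log\frac1{1-\omega(X,a)}\right]\ge0. \tag{4}
$$

This potential starts below $L$. Its expected first-order change in round $t$ is exactly $-\eta\|b_t\|^2$. The remainder sees the noise in $\hat b_t$ only one direction at a time, so it is $O(\eta^2/\rho^2)$. The full proof is in Appendix A.2.1. ∎

**Theorem 1.** *There are $\varepsilon$-locally private protocols, using at most one bit per individual, whose error under every distribution is*

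- *$O(r)$ for convex losses,*
- *$O(r^2/\lambda)$ for strongly convex losses,*
- *$O\big(\sqrt{\log K/N}\big)$ for smooth losses.*

*Proof sketch.* For convex losses, Lemmas 2 and 3 give error $O(\sqrt{m/N}+(L/N)^{1/4})$, and we take $m=\sqrt N$. The terms involving $d$ and $K$ come from using Lemma 1 directly. All three cases are proved in Appendix A.2.2. ∎

### 5.3 Optimality

**Theorem 2.** *For all $n,K,d$ and $\varepsilon\le1$, each class contains a loss on which every $\varepsilon$-locally private protocol, under some distribution, has error $\Omega(r)$, $\Omega(r^2/\lambda)$ and $\Omega(r^2)$ respectively. This holds even with constant features.*

*Proof sketch.* We attach a random sign vector in dimension $D$ to each attribute and tilt the attribute distribution in a hidden direction. The tilt can have squared norm of order $\log(K/D)$ while each individual still contributes Fisher information of trace $O(\varepsilon^2)$. We take $D$ of order $Nr^2$. See Appendix A.2.3. ∎

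The minimax rates are therefore $\Theta(r)$ and $\Theta(r^2/\lambda)$ in the two convex classes. For smooth losses the bounds match whenever $\log K\le N\le\min(d,K)$.

At $N=\alpha^{-4}\log(e+K\alpha^2)$ we have $\Lambda=\Theta(\log(e+K\alpha^2))$. Solving $r=\Theta(\alpha)$ thus gives the sample complexity in the abstract, for all $\alpha$ below a universal constant.

The questions in Step 2 depend on earlier answers. Some such dependence is necessary.

**Theorem 3.** *If $d\ge K$, the minimax error of non-interactive $\varepsilon$-locally private protocols for convex losses is $\Theta(\min\{1,\sqrt{K/N}\})$ for every $n$.*

The upper bound is the rate of [CGK+26]. Both directions are proved in Appendix A.2.4.

## 6 Discussion and Extensions

**Starting from a public model.** Suppose we have a positive model $p_0(a\mid x)$ and a known bound $\mathbb E\log(1/p_0(A\mid X))\le h$. Start from the proxy $\omega_1=mp_0/(1+mp_0)$. Then

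$$
\Phi(\omega_1)\le\mathbb E\log\Big(1+\frac1{m\,p_0(A\mid X)}\Big)+1\le h+2 .
$$

The proof of Lemma 3 uses only that $\omega_1$ is a proxy with $\Phi(\omega_1)\le L$. Taking $L=h+2$ and $m=1$ gives convex error $O(((h+2)/N)^{1/4})$, whatever the alphabet size.

**What the proxy learns.** On an arbitrary feature space, $p(a\mid x)$ cannot be learned at any uniform rate, and Lemma 3 does not claim that it is. The proxy only has to be accurate against the gradients along the optimizer's own path.

**Weaker privacy.** For $\varepsilon>1$, running our protocol with $\varepsilon=1$ still gives error $O((\log K/n)^{1/4})$. We do not determine the optimal dependence on a growing $\varepsilon$, nor the smallest sufficient number of rounds.

## 7 Conclusion

We determined the sample complexity of convex learning with a locally private attribute, for every alphabet size and dimension and all $\varepsilon\le1$. In high dimension it grows linearly in $K$ up to $K\approx\alpha^{-2}$ and logarithmically afterwards. The improvement comes from spending half of the answers on correcting a proxy, and it requires interaction.

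## References

- [BCÖ20] L. P. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. *IEEE JSAIT*, 2020.
- [Bas19] R. Bassily. Linear queries estimation with local differential privacy. *AISTATS*, 2019.
- [BS15] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.
- [BBNS19] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. *SODA*, 2019.
- [CGK+26] L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun, C. Zhang. Convex optimization with local label differential privacy: tight bounds in all privacy regimes. arXiv:2605.10200, 2026.
- [DF20] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- [DGK+22] E. Diana, W. Gill, M. Kearns, K. Kenthapadi, A. Roth, S. Sharifi-Malvajerdi. Multiaccurate proxies for downstream fairness. *FAccT*, 2022.
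- [DJW18] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
- [GGK+21] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, C. Zhang. Deep learning with label differential privacy. *NeurIPS*, 2021.
- [GKK+24] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. On convex optimization with semi-sensitive features. *COLT*, 2024.
- [GH10] M. Gutmann, A. Hyvärinen. Noise-contrastive estimation. *AISTATS*, 2010.
- [HR10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- [JMR20] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.
- [LSB12] S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
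- [MOS20] H. Mozannar, M. I. Ohannessian, N. Srebro. Fair learning with private demographic data. *ICML*, 2020.
- [War65] S. Warner. Randomized response. *JASA*, 1965.

## A Deferred Proofs

### A.1 Section 4

*Proof of Lemma 1.* We have $\mathbb E[Z/\rho\mid A,\varphi]=\varphi(A)$ and $|Z|=1$. Part (a) follows from $\mathbb E\sigma_a\sigma_{a'}=\mathbf 1\{a=a'\}$. Part (b) follows from $\mathbb E[\|u\|\operatorname{sign}(\langle\xi,u\rangle)\,\xi]=\sqrt{2/\pi}\,u$ and $\mathbb E\|\xi\|^2=d$. ∎

### A.2 Section 5

#### A.2.1 Second Step Guarantees

*Proof of Lemma 3.* If $L>T$, the claim follows from $\|b_t\|\le2$. Assume $L\le T$, so that $\eta\le\rho$. The potential (4) starts at

$$
\Phi(\omega_1)=\log(1+K/m)+\frac Km\log(1+m/K)\le L .
$$

In what follows, fix $x$ and abbreviate $p_a=p(a\mid x)$, $\omega_a=\omega_t(x,a)$, and similarly for other quantities.

**Step 1: Rescaling does not increase the potential.** Suppose $\sum_a\tilde\omega_a>m$. Let $f(c)$ be the sum in (4) evaluated at $c\tilde\omega$. For $m/\sum_a\tilde\omega_a\le c\le1$,

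$$
cf'(c)=-1+\frac1m\sum_a\frac{c\tilde\omega_a}{1-c\tilde\omega_a}\ge0 .
$$

Hence $\Phi(\omega_{t+1})\le\Phi(\tilde\omega)$.

**Step 2: The odds update.** Let $\psi_a=\log(1-\omega_a+\omega_ae^{\Delta_a})$, which is at most $\omega_a(e^{\Delta_a}-1)$. Passing from $\omega_t$ to $\tilde\omega$ changes the sum in (4) by $\sum_a[-p_a\Delta_a+(p_a+\frac1m)\psi_a]$. This is at most

$$
-\sum_a\Big[(1-\omega_a)p_a-\frac{\omega_a}m\Big]\Delta_a+\sum_a\Big(p_a+\frac1m\Big)\omega_a\big(e^{\Delta_a}-1-\Delta_a\big). \tag{5}
$$

Averaged over $x$, the first term equals $-\eta\langle b_t,\hat b_t\rangle$. Its conditional expectation is $-\eta\|b_t\|^2$.

**Step 3: The remainder.** Lemma 1(b) gives

$$
|\Delta_a|\le\frac\eta\rho\big(1+2|\langle v_t(x,a),\xi\rangle|\big).
$$

Given the earlier rounds, $v_t(x,a)$ is a fixed vector of norm at most one. We use $e^y-1-y\le y^2e^{|y|}/2$ and $\eta\le\rho$. With $G$ standard normal, this gives

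$$
\mathbb E_t\big[e^{\Delta_a}-1-\Delta_a\big]\le C_0\frac{\eta^2}{\rho^2},\qquad C_0=\tfrac12\,\mathbb E\big[(1+2|G|)^2e^{1+2|G|}\big]<\infty .
$$

The weights $(p_a+1/m)\omega_a$ in (5) are also fixed by the earlier rounds, and they sum to at most 2. Therefore

$$
\mathbb E_t\Phi(\omega_{t+1})\le\Phi(\omega_t)-\eta\|b_t\|^2+2C_0\eta^2/\rho^2 .
$$

Summing over $t$ and using $\Phi\ge0$,

$$
\frac1T\sum_t\mathbb E\|b_t\|^2\le\frac L{\eta T}+\frac{2C_0\eta}{\rho^2}=(1+2C_0)\sqrt{\frac L{\rho^2T}} .\qquad∎
$$

#### A.2.2 Optimization Guarantees

*Proof of Theorem 1.* Consider any gradient estimates satisfying

$$
\mathbb E_tg_t=\nabla F(w_t)-b_t,\qquad \mathbb E\|g_t\|^2\le V,\qquad \frac1T\sum_t\mathbb E\|b_t\|^2\le B .
$$

In the two convex classes, let $w^*$ minimize $F$ and put $\delta_t=\mathbb E\|w_t-w^*\|^2$. Projection is non-expansive, so

$$
\mathbb E\langle g_t,w_t-w^*\rangle\le\frac{\delta_t-\delta_{t+1}}{2\gamma_t}+\frac{\gamma_tV}2 . \tag{6}
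$$

**Convex losses.** We have $F(w_t)-F(w^*)\le\langle\mathbb E_tg_t,w_t-w^*\rangle+2\|b_t\|$. Take $\gamma_t=2/\sqrt{VT}$ and sum (6). The average iterate has error at most $2\sqrt{V/T}+2\sqrt B$.

**Strongly convex losses.** Strong convexity and $\langle b,u\rangle\le\|b\|^2/\lambda+\lambda\|u\|^2/4$ give

$$
F(w_t)-F(w^*)\le\langle\mathbb E_tg_t,w_t-w^*\rangle+\frac{\|b_t\|^2}\lambda-\frac\lambda4\|w_t-w^*\|^2 .
$$

With $\gamma_t=4/(\lambda(t+1))$, inequality (6) yields

$$
\mathbb EF(w_t)-F(w^*)\le\frac\lambda8\big[(t-1)\delta_t-(t+1)\delta_{t+1}\big]+\frac{2V}{\lambda(t+1)}+\frac{\mathbb E\|b_t\|^2}\lambda .
$$

Multiply by $t$ and sum, as in [LSB12]. The bracket telescopes to a non-positive number. The average of the iterates with weights proportional to $t$ therefore has error at most $(4V/T+2B)/\lambda$.

**Smooth losses.** Take $w_1=0$ and $\gamma_t=\gamma=\sqrt{2/(VT)}$. Smoothness gives

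$$
\mathbb EF(w_{t+1})\le\mathbb EF(w_t)-\frac\gamma2\mathbb E\|\nabla F(w_t)\|^2+\frac\gamma2\mathbb E\|b_t\|^2+\frac{\gamma^2V}2 .
$$

A uniformly random iterate therefore has error at most $B+2\sqrt{2V/T}$.

**Choice of parameters.** Any fixed point has error at most $2$, $1/(2\lambda)$ and $1$ in the three classes. This covers $N\le1$, as well as $r=1$ in the convex classes. For $N>1$ we have $n\ge2$ and $\rho^2T\ge N/27$.

- Applying the better estimator of Lemma 1 to $u_a=v_t(X,a)$ gives $B=0$ and $V/T\lesssim\min(d,K)/N$.
- Algorithm 1 with $m=\sqrt N$ has $L\le2\Lambda$. Lemmas 2 and 3 give $V/T+B\lesssim\sqrt{\Lambda/N}$.

The better of these two choices proves the first two claims. For smooth losses take $m=1$, so that $V/T\lesssim1/N$ and $B\lesssim\sqrt{\log K/N}$. ∎

#### A.2.3 Lower Bound under Arbitrary Interaction

Features are constant from here on.

**Lemma 4.** *Let $(p_\theta)_{\theta\in\mathbb R^D}$ be distributions on $[K]$ with bounded continuous derivatives in $\theta$, and let*

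$$
M(\theta)=\max_{\|u\|=1}\sum_a|\langle u,\nabla p_\theta(a)\rangle| .
$$

*Draw $\theta\sim\mathcal N(0,\tau^2I_D)$ and then draw the attributes i.i.d. from $p_\theta$. Every $\varepsilon$-locally private protocol with output $\|\hat w\|\le1$ satisfies*

$$
\mathbb E\langle\hat w,\theta\rangle\le2\tau^2\sqrt{N\,\mathbb EM(\theta)^2}.
$$

*Proof.* Fix the public randomness. Private coins are independent, so the probability of a transcript $y$ given the attributes factors as $\prod_iq_i(y,a_i)$. On every possible transcript, privacy gives $q_i(y,a)\le e^\varepsilon q_i(y,a')$.

Put $\bar q_i(y)=\sum_ap_\theta(a)q_i(y,a)$. Since $\sum_a\nabla p_\theta(a)=0$, the gradient of the log-likelihood is $\sum_iS_i$, where

$$
S_i=\sum_a\nabla p_\theta(a)\frac{q_i(y,a)}{\bar q_i(y)}=\sum_a\nabla p_\theta(a)\Big(\frac{q_i(y,a)}{\bar q_i(y)}-1\Big).
$$

The second form gives $\|S_i\|\le(e^\varepsilon-1)M(\theta)\le2\varepsilon M(\theta)$. For $i\ne j$, the first form gives

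$$
\mathbb E[\langle S_i,S_j\rangle\mid\theta]=\sum_{a_1,\dots,a_n}\langle\nabla p_\theta(a_i),\nabla p_\theta(a_j)\rangle\prod_{l\ne i,j}p_\theta(a_l)\sum_y\prod_lq_l(y,a_l)=0,
$$

because the sum over $y$ equals one. Hence $\mathbb E\|\sum_iS_i\|^2\le4N\,\mathbb EM^2$.

Gaussian integration by parts, applied to $\theta\mapsto\mathbb E[\hat w\mid\theta]$, gives $\mathbb E\langle\hat w,\theta\rangle=\tau^2\,\mathbb E\langle\hat w,\sum_iS_i\rangle$. The claim follows by Cauchy–Schwarz. ∎

For vectors $\zeta_1,\dots,\zeta_J\in\{\pm1\}^D$, let $\tilde p_\theta(a)\propto e^{\langle\theta,\zeta_a\rangle}$ be a distribution on $[J]$. Write $\nu=\tanh\theta$ coordinatewise, and define

$$
\mu_\theta=\sum_a\tilde p_\theta(a)\zeta_a,\qquad R(\theta)=\max_{\|u\|=1}\sum_a\tilde p_\theta(a)\,|\langle u,\zeta_a-\nu\rangle| .
$$

Note that $\|\mu_\theta-\nu\|\le R(\theta)\le2\sqrt D$.

**Lemma 5.** *Let $s>0$ satisfy $10^5De^s\le J$, and let $\theta\sim\mathcal N(0,(s/D)I_D)$. The vectors $\zeta_a$ can be chosen so that $\mathbb ER(\theta)^2\le16$ and $\mathbb E\|\mu_\theta-\nu\|\le0.04$.*

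*Proof.* Draw the $\zeta_a$ independently and uniformly, and first fix $\theta$. Let

$$
W_a=\prod_j(1+\nu_j\zeta_{aj}),\qquad \bar W=\frac1J\sum_aW_a,
$$

so that $\tilde p_\theta(a)=W_a/(J\bar W)$. We have $\mathbb EW_a=1$ and $\mathbb EW_a^2=Q:=\prod_j(1+\nu_j^2)$. Chebyshev's inequality gives $\mathbb P(\bar W<1/2)\le4Q/J$.

Under the density $W_a$, the coordinates of $\zeta_a$ are independent with means $\nu_j$ and variances at most one. The i.i.d. vectors $Y_a=W_a(\zeta_a-\nu)$ therefore satisfy, for every unit vector $u$,

$$
\mathbb EY_a=0,\qquad \mathbb E|\langle u,Y_a\rangle|\le1,\qquad \mathbb E\|Y_a\|^2\le4DQ .
$$

We apply symmetrization and then Rademacher contraction for $|\cdot|$, both with the convex function $y^2$ [LT91, Lemma 6.3 and Theorem 4.12]. Each costs a factor of 4. With independent uniform signs $\sigma_a$, they give

$$
\mathbb E\max_{\|u\|=1}\Big|\frac1J\sum_a\big(|\langle u,Y_a\rangle|-\mathbb E|\langle u,Y_a\rangle|\big)\Big|^2\le16\,\mathbb E\Big\|\frac1J\sum_a\sigma_aY_a\Big\|^2\le\frac{64DQ}J .
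$$

Thus $\mathbb E(\bar WR)^2\le2+128DQ/J$. Also $\bar W(\mu_\theta-\nu)=J^{-1}\sum_aY_a$ has second moment at most $4DQ/J$. Splitting on whether $\bar W\ge1/2$ gives

$$
\mathbb ER^2\le8+528\,DQ/J,\qquad \mathbb E\|\mu_\theta-\nu\|^2\le32\,DQ/J .
$$

Now average over $\theta$, using $\mathbb EQ\le(1+s/D)^D\le e^s$. We obtain

$$
\mathbb E\big[R^2/9+10^3\|\mu_\theta-\nu\|^2\big]\le1.25 .
$$

Some choice of the vectors satisfies this inequality with the expectation over $\theta$ alone, and both claims follow. ∎

**Proposition 1.** *There are vectors $z_1,\dots,z_K$ in the unit ball of $\mathbb R^d$ and a prior on the distribution of $A$ with the following property. Let $\bar z$ be the mean of $z_A$ under the drawn distribution. Every $\varepsilon$-locally private protocol with $\|\hat w\|\le1$ has*

$$
\mathbb E\big[\|\bar z\|-\langle\hat w,\bar z\rangle\big]\gtrsim r .
$$

*Proof.* For $\theta\sim\mathcal N(0,\tau^2I_D)$ and $s=D\tau^2$, we have

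$$
\mathbb E\|\theta\|\ge0.79\sqrt s,\qquad \mathbb E\|\theta-\tanh\theta\|\le1.3\,\tau^2\sqrt s. \tag{7}
$$

The first bound uses $\|\theta\|\ge\|\theta\|_1/\sqrt D$. The second uses $|y-\tanh y|\le|y|^3/3$ and $\mathbb E\theta_j^6=15\tau^6$. Moreover, for any vector $\mu$,

$$
\|\mu\|-\langle\hat w,\mu\rangle\ge\|\theta\|-2\|\mu-\theta\|-\langle\hat w,\theta\rangle. \tag{8}
$$

**Case 1: $Nr^2\ge4\cdot10^7$.** Set

$$
D=\lfloor10^{-6}Nr^2\rfloor,\qquad s=1+Dr^2/40,\qquad J=K-1 .
$$

Then $40\le D\le d$ and $\tau^2=s/D\le1/20$. We work in the first $D$ coordinates.

To check the hypothesis of Lemma 5, let $x=K/\sqrt N$. The definition of $r$ gives $Nr^2\le K\min\{1,\sqrt\Lambda/x\}$ and $Dr^2\le\Lambda$. Furthermore,

$$
\min\{1,\sqrt\Lambda/x\}\,(e+x)^{1/40}\le1.1 .
$$

This is immediate for $x\le2$, and for $x\ge2$ the left side is at most $\sqrt{e+x}/x$. Hence $10^5De^s\le0.11\,eK\le K-1$.

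Take the vectors of Lemma 5. For $a\le J$, set $z_a=\zeta_a/\sqrt D$ and $p_\theta(a)=\kappa\,\tilde p_\theta(a)$, where

$$
\kappa=\min\Big\{1,\ \frac D{200\sqrt{sN}}\Big\}.
$$

The last attribute has $z_K=0$ and probability $1-\kappa$. Then $\bar z=\kappa\mu_\theta/\sqrt D$.

For $a\le J$ we have $\nabla p_\theta(a)=\kappa\,\tilde p_\theta(a)(\zeta_a-\mu_\theta)$, so $M\le2\kappa R$. Lemma 4 gives

$$
\mathbb E\langle\hat w,\theta\rangle\le16\kappa\sqrt N\,s/D\le0.08\sqrt s .
$$

Since $s\ge1$, Lemma 5 and (7) give $\mathbb E\|\mu_\theta-\theta\|\le0.105\sqrt s$. By (8),

$$
\mathbb E\big[\|\bar z\|-\langle\hat w,\bar z\rangle\big]\ge\frac\kappa2\sqrt{\frac sD}=\frac12\min\Big\{\sqrt{\frac sD},\ \frac1{200}\sqrt{\frac DN}\Big\}\gtrsim r .
$$

**Case 2: $Nr^2<4\cdot10^7$.** Here $r\lesssim\min\{1,N^{-1/2}\}$. Take $D=1$ and $\tau=\min\{1,N^{-1/2}\}/25$. Use two attributes, with $z=\pm1$ and probabilities $(1\pm\tanh\theta)/2$.

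Then $\bar z=\tanh\theta$ and $M\le1$. Lemma 4 gives $\mathbb E[\hat w\theta]\le0.08\tau$. By (7) and (8), the quantity to be bounded is at least $\tau/2\gtrsim r$. ∎

*Proof of Theorem 2.* For the convex class, take $\ell(w;a)=-\langle w,z_a\rangle$ on the unit ball. Its excess risk is the quantity in Proposition 1.

For any private estimator $\hat z$, let $\hat w=\hat z/\|\hat z\|$, or $\hat w=0$ if $\hat z=0$. Then $\|\bar z\|-\langle\hat w,\bar z\rangle\le2\|\hat z-\bar z\|$. Proposition 1 and Jensen's inequality give

$$
\mathbb E\|\hat z-\bar z\|^2\gtrsim r^2. \tag{9}
$$

For the strongly convex class, take $\ell(w;a)=\frac\lambda2\|w-z_a/(2\lambda)\|^2$ on the ball of radius $1/(2\lambda)$. Its gradients have norm at most one, and its excess risk is $\|2\lambda w-\bar z\|^2/(8\lambda)$. Apply (9) to $\hat z=2\lambda\hat w$.

For the smooth class, let $h(w)=\|w\|^2/2$ for $\|w\|\le1$ and $h(w)=\|w\|-1/2$ otherwise. The loss $\ell(w;a)=\frac12(h(w)-\langle w,z_a\rangle)$ belongs to the class, and $\nabla F(w)=\frac12(\nabla h(w)-\bar z)$. Apply (9) to $\hat z=\nabla h(\hat w)$. ∎

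#### A.2.4 Lower Bound without Interaction

*Proof of Theorem 3.* The question in Lemma 1(a) does not depend on the vectors $u_a$. The $O(\sqrt{K/N})$ protocol of Appendix A.2.2 is therefore non-interactive, which gives the upper bound.

For $K=2$ the lower bound follows from Theorem 2. Otherwise, let $J$ be the largest power of two with $3J\le K$, and let $H$ be a $J\times J$ Hadamard matrix.

**Step 1: The instance.** We use $J$ *pointer* attributes $j\in[J]$ and $2J$ *data* attributes $(k,b)\in[J]\times\{\pm1\}$. The parameter is $w=(u,z)$, with $u$ in the probability simplex of $\mathbb R^J$ and $z\in[-1,1]$. The losses are

$$
\ell(w;j)=-u_j,\qquad \ell(w;(k,b))=\max_{j'}\big(u_{j'}+\tfrac12bH_{j'k}\,z\big).
$$

Replacing $\ell(w)$ by $\ell(2w)/4$ on the halved domain puts this loss in the convex class and changes errors by a factor of 4.

Let $\delta=\frac14\min\{1,\sqrt{J/N}\}$. For $\beta\in\{-1,0,1\}$, the distribution $P_{j,\beta}$ puts mass $1/2$ on pointer $j$ and mass $(1+\beta\delta bH_{jk})/(4J)$ on each $(k,b)$.

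Bounding the maximum below by its $j$-th term gives $F(u,z)\ge\beta\delta z/4$, with equality at $u=e_j$. For $\beta=\pm1$, the excess risk of $(u,z)$ is therefore at least $\delta(1+\beta z)/4$.

**Step 2: For some pointer, the sign stays hidden.** Fix the public randomness and one individual, who sends message $y$ with probability $q(y,a)$. Let

$$
q_0(y)=\min_aq(y,a),\qquad c_j(y)=\frac1{2J}\sum_{k,b}bH_{jk}\,q(y,(k,b)).
$$

Under the uniform measure, the functions $(k,b)\mapsto bH_{jk}$ are orthonormal and orthogonal to constants. Privacy gives $0\le q-q_0\le2\varepsilon q_0$. Bessel's inequality then yields $\sum_jc_j(y)^2\le4\varepsilon^2q_0(y)^2$.

The probabilities of $y$ under $P_{j,\beta}$ and $P_{j,0}$ differ by $\beta\delta c_j(y)/2$, and the latter probability is at least $q_0(y)$. For either sign $\beta$, the $\chi^2$ divergence between the two message laws is thus at most

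$$
\chi_j=\sum_{y:\,q_0(y)>0}\frac{\delta^2c_j(y)^2}{4q_0(y)},\qquad\text{and}\qquad \sum_j\chi_j\le\delta^2\varepsilon^2 .
$$

Messages are independent given the public randomness, and KL divergence is at most $\chi^2$ divergence. Sum over individuals and average over the public randomness. For some $j$ and both signs $\beta$, the KL divergence between the laws of the public information under $P_{j,\beta}$ and $P_{j,0}$ is then at most $\delta^2N/J\le1/16$.

By Pinsker's inequality and the triangle inequality, the laws under $P_{j,1}$ and $P_{j,-1}$ are within total variation $1/2$. For a uniform sign $\beta$, the output therefore has $\mathbb E[\beta\hat z]\ge-1/2$. Its excess risk is at least $\delta/8\gtrsim\min\{1,\sqrt{K/N}\}$, since $J>K/6$. ∎
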